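# Belief Propagation and Fractional LP Optima for Weighted Matching in General Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sanghavi, Malioutov and Willsky proved that max-product belief propagation for weighted matching converges on every edge exactly when the linear programming (LP) relaxation has no fractional optimum. When fractional optima exist, max-product fails on the fractional edges, and it may or may not fail on the others. We give a necessary and sufficient condition for it to succeed on all the others. The condition holds for arbitrary graphs, nonnegative weights and node capacities, can be tested in polynomial time, and comes with a convergence bound of optimal order. For matchings with a unique LP optimum, it says that cutting off the fractional odd cycles must not move any other coordinate. Without fractional optima we recover the earlier theorem with half the number of iterations, which is best possible. We also characterize the set of convergent edges in every instance, and show that computing it is polynomially equivalent to solving mean-payoff games.**

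***Index Terms*—Belief propagation, linear programming, matching, mean-payoff games, message passing.**

## I. Introduction

Weighted matching is one of the few problems for which the dynamics of max-product belief propagation are understood on graphs with cycles. Sanghavi, Malioutov and Willsky [1] showed that if the LP relaxation has a unique optimum, and this optimum is integral, then every estimate is correct at all times $t>2w_{\max}/c$. Here $w_{\max}$ is the largest weight and $c$ measures the sharpness of the optimum. They also showed that an edge which is fractional in some LP optimum never acquires a stable estimate.

A single fractional triangle, anywhere in the graph, therefore voids the convergence guarantee for every edge. One might hope that max-product still recovers the edges on which the LP is integral, but an example in [1] shows that this can fail. In this paper we determine exactly when it holds. We attach to each instance a number $\sigma$, its *margin*, which is the value of an explicit linear program, and prove the following for the unmodified algorithm.

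- If $\sigma>0$, max-product is correct on all LP-integral edges after $O((\nu+1)\lceil w_{\max}/\sigma\rceil)$ iterations, where $\nu$ is the size of the largest fractional component (Theorem 1). This order is optimal.
- If $\sigma\le0$, max-product fails on some LP-integral edge (Theorem 2).
- Without fractional optima, $\sigma=c$ and the estimates are correct for $t\ge w_{\max}/c$. This halves the bound of [1] and is exactly tight (Corollary 1).
- For matchings with a unique LP optimum, $\sigma>0$ if and only if adding the inequalities of the fractional odd cycles leaves all other coordinates unchanged. Max-product then yields a max-weight matching, even though the LP may be loose (Corollary 2).

The condition $\sigma>0$ is a form of strict complementary slackness. A node that touches a fractional edge carries an interval of prices, which records the oscillation of its messages, and each integral edge must be certified by the unfavorable end of that interval. The harder direction is the converse. There we must show that the rest of the graph cannot narrow these intervals in a way that helps, unless some integral edge itself fails to converge.

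The same arguments characterize the set of convergent edges when $\sigma\le0$ (Theorem 3). That characterization is structural, and we do not obtain an LP test for a single edge. Instead we show that the single-edge question is polynomially equivalent to mean-payoff games (Theorem 4).

Section II reviews earlier work. Sections III and IV define the LP, the algorithm and the margin. Section V contains the main results, and Section VI treats individual edges. The lemmas are proved in the Appendix.

## II. Related Work

Correctness of max-product was proved for bipartite matching in [2], for bipartite $b$-matching in [3], and for general graphs in [1] and [4]. The last paper also treats asynchronous updates and gives a proof through dual variables, an idea that we use. Extensions to other linear programs appear in [5]–[7], and Even and Halabi [6] extend the oscillation theorem of [1] to packing and covering problems. The convergence theorems in these papers assume a unique, integral optimum. Holldack [8] proved lower bounds on the number of iterations for the bipartite algorithm of [2].

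A second line of work handles fractional optima by changing the model or the algorithm. It uses double covers or duplicated edges [4], [7], annealing [9], transformed odd-cycle factors [10], or a sequence of runs with blossom contractions [11]. The tightened LP in Corollary 2 is the one studied by Ahn *et al.* [10], who run max-product on a new model built from the added inequalities. Here the inequalities enter only the analysis, where they characterize the behavior of the original algorithm.

Bounding a matching recursion between its even and odd iterates is a standard device; see Karp and Sipser [12] and Wästlund [13]. Fixed points of a related recursion are matched with dual solutions in [14]. Our reduction from mean-payoff games borrows the duplication of terms with which Grigoriev and Podolskii [15] encode these games as tropical linear systems. We know of no earlier necessary and sufficient condition for max-product to recover the integral part of a fractional optimum.

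## III. Weighted Matching and its LP Relaxation

Let $G=(V,E)$ be a finite simple graph with weights $w_e\ge0$ and integer capacities $b_i\ge1$. Ordinary matching is the case $b\equiv1$. Write $E_i$ for the edges at $i$, $\partial i$ for the neighbors of $i$, and $x(S)=\sum_{e\in S}x_e$. The relaxation is

$$\mathsf{LP}:\quad \max\ w'x\quad\text{s.t.}\quad x(E_i)\le b_i\ \ (i\in V),\qquad 0\le x_e\le1\ \ (e\in E).$$

By complementary slackness, which holds for weights of either sign, a feasible $x$ is optimal if and only if there are prices $y_i\ge0$ with

$$y_i=0\ \text{ if } x(E_i)<b_i,\qquad w_{ij}\le y_i+y_j\ \text{ if } x_{ij}<1,\qquad w_{ij}\ge y_i+y_j\ \text{ if } x_{ij}>0. \tag{1}$$

When the optimum $x^*$ is unique, we follow [1] and put

$$c=\inf_{x\ne x^*}\frac{w'(x^*-x)}{\|x^*-x\|_1}>0,$$

where $x$ ranges over the feasible points.

Consider a partition $(E^0,E^1,N)$ of $E$. Let $V(N)$ be the set of endpoints of edges in $N$, and put $n_i=|E^1\cap E_i|$ and $r_i=b_i-n_i$. We call the partition a *splitting* if $r_i\ge0$ for all $i$ and $r_i\ge1$ on $V(N)$. Its *residual problem* is the problem on the graph $(V(N),N)$ with weights $w$ and capacities $r$. We write $w^{[s]}$ for the weights obtained from $w$ by adding $s$ on $E^0$ and subtracting $s$ on $E^1$.

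In the *LP splitting* $(E^0,E^1,F)$, the set $E^0$ consists of the edges that equal 0 in every optimum, and $E^1$ of those that equal 1 in every optimum. We call these edges *LP-integral*. Averaging optima gives one optimum that is fractional on all of $F$, so this is indeed a splitting. Let $\nu$ be the largest number of nodes in a component of $(V(F),F)$, with $\nu=0$ if $F=\emptyset$.

## IV. Max-Product for Weighted Matching

Let $\max^{(k)}$ denote the $k$th largest entry of a finite list after infinitely many zeros have been appended to it. We use two counting rules throughout.

- For $\theta\ge0$, we have $\max^{(k)}\le\theta$ if and only if fewer than $k$ entries exceed $\theta$.
- For $\theta>0$, we have $\max^{(k)}\ge\theta$ if and only if at least $k$ entries are at least $\theta$.

In log-ratio form ([1, Sec. VII], [4, Sec. 5]), max-product keeps one number for each arc $i\to j$.

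**Max-Product for Weighted Matching**

- **(INIT)** Set $a^0=0$.
- **(ITER)** Set $a^{t+1}=\Phi(a^t)$, where
$$\Phi(a)_{i\to j}={\max_{k\in\partial i-j}}^{(b_i)}\ (w_{ik}-a_{k\to i}).$$
- **(ESTIM)** For $t\ge1$, set $\hat x^t_{ij}$ to $1$, $0$ or ? according as $w_{ij}-a^{t-1}_{i\to j}-a^{t-1}_{j\to i}$ is positive, negative or zero.

Time is counted as in [1], where $\hat x_e^1$ is computed from the edge $e$ alone. We call $w_{ik}-a_{k\to i}$ the *offer* to $i$ along $ik$. An edge is *decided 0* if its estimate is 0 for all large $t$, and *decided 1* if its estimate is 1 for all large $t$. Otherwise it is *undecided*, or "uninformative" in the language of [1].

By [1, Thms. 2 and 4] (see also [6, Thm. 4]), a decided edge takes its decided value in every LP optimum. In particular, all edges of $F$ are undecided.

The first lemma records the standard monotonicity of the recursion.

*Lemma 1:* The even iterates increase to a limit $\underline a$ and the odd iterates decrease to a limit $\overline a$. These satisfy $0\le\underline a\le\overline a\le w_{\max}$, $\ \underline a=\Phi(\overline a)$ and $\overline a=\Phi(\underline a)$. Moreover:

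(a) An edge $ij$ is decided 0 if and only if $w_{ij}<\underline a_{i\to j}+\underline a_{j\to i}$. It is decided 1 if and only if $w_{ij}>\overline a_{i\to j}+\overline a_{j\to i}$.

(b) If real vectors $\alpha,\gamma$ satisfy $\Phi(\gamma)\le\alpha$ and $\Phi(\alpha)\ge\gamma$, then $\underline a\le\alpha$ and $\overline a\ge\gamma$.

Now fix a splitting. Let $\Psi$ be the max-product map of its residual problem, $g^s$ the iterates of $\Psi$ from zero, and $\underline g,\overline g$ their limits. The splitting is *inert* if this residual run decides no edge. For $i\in V(N)$ define the *lower and upper prices*

$$\lambda_i={\max_{k:\,ik\in N}}^{(r_i)}\ (w_{ik}-\overline g_{k\to i}),\qquad \mu_i={\max_{k:\,ik\in N}}^{(r_i+1)}\ (w_{ik}-\underline g_{k\to i}). \tag{2}$$

The *margin* of the splitting is the value of the following linear program. Its variables are $\sigma$ and the prices outside $V(N)$.

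$$\begin{aligned}\max\ \sigma\quad\text{s.t.}\quad & w_{ij}+\sigma\le\lambda_i+\lambda_j && (ij\in E^0),\\ & w_{ij}-\sigma\ge\mu_i+\mu_j && (ij\in E^1),\\ &\lambda_i=\mu_i\ge0 && (i\notin V(N)),\\ &\lambda_i=\mu_i=0 && (i\notin V(N),\ r_i>0).\end{aligned}\tag{3}$$

The margin is finite and attained unless $N=E$. In that case it is $+\infty$, and all assertions about $E^0\cup E^1$ are vacuous.

For the LP splitting, the prices (2) require no limiting process.

*Lemma 2:* The LP splitting is inert, and its residual iterates $g^s$ equal their even and odd limits for all $s\ge4\nu$. Let $y$ satisfy (1) with an optimum that is fractional on all of $F$. If $b\equiv1$ and a component $C$ of $F$ is an odd cycle, then on $C$

$$\lambda_i=y_i-d_C,\qquad \mu_i=y_i+d_C,\qquad\text{where } d_C=\min_{k\in V(C)}y_k. \tag{4}$$

For rational weights, the margin of the LP splitting can thus be computed in polynomial time. One finds $F$ by linear programming, performs $4\nu+1$ iterations on $F$, and solves (3).

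## V. Main Results

In both theorems, $\sigma$ is the margin of the LP splitting.

*Theorem 1:* If $\sigma>0$, then $\hat x^t_e=0$ on $E^0$ and $\hat x^t_e=1$ on $E^1$ for all

$$t>(4\nu+2)\left\lceil \frac{w_{\max}}{\sigma}\right\rceil .$$

If $F=\emptyset$, the same holds for all $t\ge w_{\max}/\sigma$.

*Theorem 2:* If $\sigma\le0$, then some LP-integral edge is undecided.

Thus max-product determines everything that the LP determines if and only if $\sigma>0$. The convergence theorems of [1] for matchings and $b$-matchings are the case $F=\emptyset$.

*Corollary 1:* If $\mathsf{LP}$ has no fractional optimum, then $\sigma=c$, and $\hat x^t$ is the max-weight $b$-matching for all $t\ge w_{\max}/c$.

If $b\equiv1$ and the optimum $x^*$ is unique, then $F$ is a union of node-disjoint odd cycles on which $x^*=\frac12$ [16, Ch. 30]. Let $\mathsf{LP}^+$ be $\mathsf{LP}$ with the inequality $x(C)\le(|C|-1)/2$ added for each of these cycles.

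*Corollary 2:* Let $b\equiv1$, and let $\mathsf{LP}$ have a unique optimum $x^*$. Max-product decides every edge outside $F$ if and only if every optimum of $\mathsf{LP}^+$ agrees with $x^*$ outside $F$. In that case the edges decided 1, together with a max-weight matching of each undecided cycle, form a max-weight matching of $G$.

*Example 1:* Let $b\equiv1$. Join two triangles with unit weights by a path whose three edges have weights $u,v,u$, where $0<u\le1<v$. The unique LP optimum is $\frac12$ on the triangles and $0,1,0$ on the path. On the triangles $y_i=d_C=\frac12$, so $\lambda_i=0$, and (3) gives $\sigma=(v-2u)/3$. Max-product therefore recovers the path exactly when $v>2u$. The example of failure in [1] has this shape.

*Remark:* Theorem 1 holds for any nonnegative initial messages and any order of updates, if $t$ counts sweeps in which every message is updated at least once. Indeed, let $I_t$ be the box of vectors between $a^{t-1}$ and $a^t$, and let $I_0$ be the nonnegative orthant. Then $\Phi(I_t)\subseteq I_{t+1}\subseteq I_t$, so the messages lie in $I_t$ after $t$ sweeps.

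We first describe the limiting messages at a single node. The proofs follow, and then examples showing that the time bounds are tight.

### A. The Limiting Messages

Define the *lower offers* $\ell_{ij}=w_{ij}-\overline a_{j\to i}$ and the *upper offers* $u_{ij}=w_{ij}-\underline a_{j\to i}\ge\ell_{ij}$. Put

$$p_i={\max_{j\in\partial i}}^{(b_i)}\ \ell_{ij},\qquad q_i={\max_{j\in\partial i}}^{(b_i+1)}\ u_{ij},\qquad \delta_{ij}=w_{ij}-\underline a_{i\to j}-\overline a_{j\to i}.$$

The quantities $\ell_{ij}$, $u_{ij}$ and $\delta_{ij}$ depend on the order of the indices, and

$$\ell_{ij}=\underline a_{i\to j}+\delta_{ij},\qquad u_{ij}=\overline a_{i\to j}+\delta_{ji}. \tag{5}$$

*Lemma 3:*

(a) We have $\underline a_{i\to j}\le p_i$, with equality if $\delta_{ij}\le0$. Likewise $\overline a_{i\to j}\ge q_i$, with equality if $\delta_{ji}\ge0$.

(b) If $ij$ is decided 0, then $\delta_{ij},\delta_{ji}<0$ and $u_{ij}=w_{ij}-p_j$. Moreover $u_{ij}<p_i$ and $u_{ij}\le q_i$.

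(c) If $ij$ is decided 1, then $\delta_{ij},\delta_{ji}>0$ and $\ell_{ij}=w_{ij}-q_j$. Moreover $\ell_{ij}>q_i$ and $\ell_{ij}\ge p_i$.

(d) At most $b_i$ edges at $i$ are decided 1. If some edge at $i$ is undecided, then fewer than $b_i$ are decided 1, and $p_i\le q_i$.

The prices (2) are the numbers $p_i,q_i$ of the residual problem. By (d), an inert splitting has $\lambda_i\le\mu_i$ at every node.

### B. Proof of Theorem 1

We measure how far the messages on $E^0\cup E^1$ lie on the wrong side of the prices, and show that this error repeatedly drops by $\sigma$.

Fix an inert splitting with margin $\sigma>0$, and an optimal solution of (3). With $z_+=\max(z,0)$, define

$$D^t=\begin{cases}\max_{ij\in E^0}\ (\lambda_i-a^t_{i\to j})_+, & t\text{ even},\\[2pt] \max_{ij\in E^1}\ (a^t_{i\to j}-\mu_i)_+, & t\text{ odd}.\end{cases}$$

The maxima run over both orientations of each edge, and an empty maximum is 0.

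A node outside $V(N)$ with positive price has $r_i=0$. It therefore meets $E^1$, and its price is at most $w_{\max}-\sigma$. The prices (2) lie in $[0,w_{\max}]$. Hence $D^t\le w_{\max}$ for all $t$.

*Lemma 4:* Suppose that for all $s\ge\tau$, every coordinate of $g^s$ is within $\eta\ge0$ of its even or odd limit, according to the parity of $s$. If $D^t\le D$ for all $t\ge t_0$, then

$$D^t\le(D-\sigma)_++\eta\qquad\text{for all } t\ge t_0+\tau+2 .$$

If $N=\emptyset$, then $D^{t+1}\le(D^t-\sigma)_+$ for every $t$.

By Lemma 2, we may apply this to the LP splitting with $\tau=4\nu$ and $\eta=0$. After $\lceil w_{\max}/\sigma\rceil$ applications, we obtain $D^t=0$ for all $t\ge(4\nu+2)\lceil w_{\max}/\sigma\rceil$. If $F=\emptyset$, then $D^0\le(w_{\max}-\sigma)_+$, and so $D^{t-1}\le(w_{\max}-t\sigma)_+$ for all $t\ge1$.

In either case, $D^{t-1}=D^t=0$ for every $t$ in the range of the theorem. Of the two vectors $a^{t-1}$ and $a^t$, the one with even index is the smaller. Both therefore satisfy $a_{i\to j}\ge\lambda_i$ on $E^0$ and $a_{i\to j}\le\mu_i$ on $E^1$. By (3), the quantity $w_{ij}-a^{t-1}_{i\to j}-a^{t-1}_{j\to i}$ is at most $-\sigma$ on $E^0$ and at least $\sigma$ on $E^1$. ∎

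### C. Proof of Theorem 2

Call a splitting *respected* if every edge of $E^0$ is decided 0 and every edge of $E^1$ is decided 1. If all LP-integral edges are decided, then the LP splitting is respected. So it suffices to prove that

$$\text{every respected splitting has positive margin.} \tag{6}$$

The key step compares the run on $G$ with the residual run. For $i\in V(N)$, extend the residual limits by setting $\underline g_{i\to j}=\lambda_i$ when $ij\in E^0$, and $\overline g_{i\to j}=\mu_i$ when $ij\in E^1$.

*Lemma 5:* For a respected splitting and every arc $i\to j$ with $i\in V(N)$,

$$\delta_{ij}\le0\ \Longrightarrow\ \underline a_{i\to j}\le\underline g_{i\to j},\qquad\qquad \delta_{ji}\ge0\ \Longrightarrow\ \overline a_{i\to j}\ge\overline g_{i\to j}.$$

The right-hand sides are defined whenever they are needed, by Lemma 3(b) and (c).

We first show that the margin is nonnegative. By Lemmas 3 and 5, a node $i\in V(N)$ has $\lambda_i\ge p_i$ if it meets $E^0$, and $\mu_i\le q_i$ if it meets $E^1$. For $i\notin V(N)$, choose

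$$\lambda_i=\mu_i=\tfrac12(p_i+q_i).$$

Suppose that such a node has $r_i>0$. Its lower offers along $E^0$ are below $p_i$ by Lemma 3(b), and it has fewer than $b_i$ other edges. This forces $p_i=0$. Its upper offers along $E^0$ are then negative, so $q_i=0$ as well. Thus the last two lines of (3) hold.

Applying Lemma 3(b) and (c) at both ends of an edge gives

$$\begin{aligned}w_{ij}&\le\min(p_i+p_j,\ q_i+p_j,\ p_i+q_j) && (ij\in E^0),\\ w_{ij}&\ge\max(q_i+q_j,\ p_i+q_j,\ q_i+p_j) && (ij\in E^1).\end{aligned}$$

If both ends lie in $V(N)$, use the first term. If only $j$ does, average the first two terms. If neither does, average the last two. In each case we obtain the edge constraint of (3) with $\sigma=0$.

It remains to make the margin positive. By Lemma 1, an edge is decided 0 as soon as $w_{ij}<a^t_{i\to j}+a^t_{j\to i}$ for one even $t$. It is decided 1 as soon as the reverse strict inequality holds for one odd $t$. Each $a^t$ is continuous in $w$, so the splitting is still respected under the weights $w^{[s]}$ for small $s>0$. These weights are nonnegative, because edges decided 1 have positive weight, and they leave the residual problem unchanged. The margin for $w^{[s]}$ is nonnegative by the argument above. Hence the margin for $w$ is at least $s$, which proves (6). ∎

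### D. Proofs of the Corollaries

*Proof of Corollary 1:* Since $x^*$ is integral, every feasible $x$ satisfies

$$(w^{[s]})'(x^*-x)=w'(x^*-x)-s\|x^*-x\|_1 .$$

So $x^*$ is optimal for $w^{[s]}$ if and only if $s\le c$. By (1), it is optimal for $w^{[s]}$ if and only if (3) is feasible with $\sigma=s$. Hence $\sigma=c$, and Theorem 1 applies. ∎

*Proof of Corollary 2:* On each cycle $C$ choose a node $o_C$ with $y_{o_C}=d_C$. Let $M$ consist of $E^1$ and the perfect matchings of the paths $C-o_C$. No edge of $E^1$ meets $V(F)$, so $M$ is a matching. For any prices outside $V(F)$ obeying the last two lines of (3), formula (4) gives

$$w'x=\sum_i\lambda_i\,x(E_i)+\sum_C2d_C\,x(C)+\sum_{ij\notin F}(w_{ij}-\lambda_i-\lambda_j)\,x_{ij}. \tag{7}$$

The matching $M$ covers every node with $\lambda_i>0$ and makes every cycle inequality tight. It therefore maximizes the first two sums over the feasible set of $\mathsf{LP}^+$.

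Suppose $\sigma>0$, and use optimal prices in (7). The third sum is then maximized exactly when $x=x^*$ outside $F$. Hence $M$ is optimal for $\mathsf{LP}^+$, and all optima agree with $x^*$ outside $F$. Every matching is feasible for $\mathsf{LP}^+$, so $M$ is a max-weight matching. This also gives the last assertion of the corollary.

Conversely, suppose all optima of $\mathsf{LP}^+$ agree with $x^*$ outside $F$. By (7), $M$ is one of them. For small $s>0$, every vertex of the polytope that is optimal for $w^{[s]}$ is also optimal for $w$. The perturbation changes the values of all $w$-optimal points equally, so $M$ stays optimal for $w^{[s]}$.

Drop the redundant bounds $x_e\le1$. Duality gives numbers $z_i,\zeta_C\ge0$, with $z_i=0$ at nodes missed by $M$, such that

$$w^{[s]}_{ij}\le z_i+z_j+\sum_{C\ni ij}\zeta_C\qquad\text{for all } ij\in E,\text{ with equality on } M .$$

For consecutive edges $ij\in M$ and $jk$ of a cycle $C$, this gives $z_i-z_k\le w_{ij}-w_{jk}=y_i-y_k$. Every node $i\ne o_C$ of $C$ is joined to $o_C$ by an even alternating path in $C$ that begins with an edge of $M$. Summing along it gives $z_i\le y_i-d_C=\lambda_i$, and this bound also holds at $o_C$. The prices $z_i$ outside $V(F)$ are therefore feasible in (3) with $\sigma=s$. Theorems 1 and 2 complete the proof. ∎

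### E. Tightness of the Time Bounds

Both examples have $b\equiv1$.

*Example 2 (Corollary 1 Is Exact):* Take the complete bipartite graph with sides $\{1,2\}$ and $\{A,B,C\}$. Let $W\ge4$ be an even integer. Give the edges $1A$ and $2B$ weight $W$, and all other edges weight $W-2$. The prices $W-1$ on $\{1,2\}$ and $0$ elsewhere show that $\{1A,2B\}$ is the unique optimum and that $c\ge1$. Replacing $1A$ by $1C$ shows that $c\le1$. So $w_{\max}/c=W$.

By induction, the messages on $A\to1$, $B\to2$, $C\to1$ and $C\to2$ vanish at all even times. Indeed, if they vanish at time $t$, then the messages on $2\to A$, $1\to B$, $2\to C$ and $1\to C$ equal $W$ at time $t+1$.

Any two weights differ by at most 2, so the largest message leaving $\{1,2\}$ grows by at most 2 in two steps. Hence $a^{W-2}_{1\to C}+a^{W-2}_{C\to1}\le W-2=w_{1C}$. The estimate of $1C$ is therefore still not 0 at time $t=w_{\max}/c-1$.

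*Example 3 (The Factor $\nu$ Is Needed):* Let $L\ge4$ be even and $0<\varepsilon<1$. Take a path $1,2,\dots,L$ with weights 2. Add an edge $e$ from 1 to $L$ of weight $2-\varepsilon$, and a node $0$ joined to $1$ and $L$ by edges of weight 1. The prices $y_0=0$ and $y_i=1$ for $i\ge1$ show that $F$ is the odd cycle $0,1,\dots,L$ and that $E^0=\{e\}$. By (4), $\sigma=\varepsilon$.

For even $t$, we unroll $a^t_{1\to L}$ along a non-backtracking walk $i_0=1,i_1,i_2,\dots$, starting with $i_{-1}=L$. If the current message is zero, stop. Otherwise let $i_1$ supply its maximal offer, and choose a neighbor $i_2\notin\{i_0,0\}$ of $i_1$. Then

$$a^t_{i_0\to i_{-1}}\le w_{i_0i_1}-w_{i_1i_2}+a^{t-2}_{i_2\to i_1},$$

and we continue from the last message.

Since $y_{i_0}=y_{i_2}=1$, the difference of weights is at most $\varepsilon$ if $i_1i_2=e$, and at most 0 otherwise. In the first case, the walk has just traversed the whole path $1,\dots,L$ in one direction. Thus $a^t_{1\to L}\le\varepsilon t/L$, and symmetrically $a^t_{L\to1}\le\varepsilon t/L$. So the estimate $\hat x_e^{t+1}$ is 1, which is wrong, for all even $t\le L/(2\varepsilon)=(\nu-1)w_{\max}/(4\sigma)$.

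## VI. Extensions

We now ask which edges are decided in an arbitrary instance, including those with $\sigma\le0$.

### A. The Set of Decided Edges

*Theorem 3:* Every instance has exactly one inert splitting with positive margin. Its three parts are the edges decided 0, the edges decided 1, and the undecided edges.

*Proof:* Let $(E^0,E^1,N)$ be the partition produced by max-product. It is a splitting by Lemma 3(d), and its margin is positive by (6). For $ij\in N$, Lemma 3 gives

$$\underline a_{i\to j}\le p_i\le q_i\le\overline a_{i\to j}.$$

Fewer than $b_i$ of the lower offers $\ell_{ik}$ with $k\ne j$ exceed $\underline a_{i\to j}$. By Lemma 3(c), all $n_i$ offers along $E^1$ do. So fewer than $r_i$ offers along $N$ do, and $\Psi(\overline a)\le\underline a$ on $N$.

If $\overline a_{i\to j}>0$, then at least $b_i$ of the upper offers $u_{ik}$ with $k\ne j$ reach $\overline a_{i\to j}$. By Lemma 3(b), none of them is along $E^0$. So at least $r_i$ are along $N$, and $\Psi(\underline a)\ge\overline a$ on $N$.

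Lemma 1(b), applied to the residual problem, now gives $\underline g\le\underline a$ and $\overline g\ge\overline a$ on $N$. By Lemma 1(a), the splitting is inert.

Conversely, take any inert splitting with margin $\sigma>0$. If $N\ne E$, repeated use of Lemma 4 with $\eta=\sigma/3$ gives $D^t\le\sigma/3$ for all large $t$. By (3) and Lemma 1(a), the splitting is respected, and this is trivial if $N=E$.

If an edge $ij\in N$ were decided 0, Lemmas 3(b) and 5 would give

$$w_{ij}<\underline a_{i\to j}+\underline a_{j\to i}\le\underline g_{i\to j}+\underline g_{j\to i},$$

contradicting inertness. An edge of $N$ decided 1 is excluded in the same way, using the upper limits. So $N$ is exactly the set of undecided edges. ∎

It follows that failure spreads only contiguously from the fractional edges.

*Corollary 3:* Every connected component of the undecided edges contains an edge of $F$.

*Proof:* Every LP optimum agrees with the decided edges. The optima of $\mathsf{LP}$ therefore restrict exactly to the optima of the residual LP of the splitting in Theorem 3. That LP separates over the components. On a component disjoint from $F$ it has a unique, integral optimum. By Corollary 1 the residual run decides that component, which contradicts inertness. ∎

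### B. The Complexity of a Single Edge

The *max-atom problem*, after a change of signs, asks whether a system of inequalities

$$z_v\ge\min(z_u,z_{u'})+k \tag{8}$$

has an integer solution. The constants $k$ are integers written in binary, and $u=u'$ is allowed. This problem is polynomial-time equivalent to deciding the winner of a mean-payoff game ([17], [18]; see also [15]).

*Theorem 4:* Let the weights be integers written in binary.

1) The limits $\underline a$ and $\overline a$, and hence the splitting of Theorem 3, can be computed in polynomial time with an oracle for mean-payoff games.
2) Mean-payoff games reduce in polynomial time to the question of whether a given edge is decided. This holds even when $b\equiv1$ and $\mathsf{LP}$ has a unique optimum, supported on disjoint triangles.

Direct simulation can take exponentially many iterations in the input length, as Example 2 shows. By part 1, the quasipolynomial algorithm for mean-payoff games in the preprint [19] applies to predicting max-product. The bounds announced in [20] would make the prediction polynomial. Our proofs use neither preprint.

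*Proof of part 1:* We may assume $b_i\le|V|$. The $k$th largest of $s_1,\dots,s_m$ obeys the recursion

$$S(k,m)=\max\big(S(k,m-1),\ \min(S(k-1,m-1),s_m)\big),$$

with the evident boundary cases. The two sign changes in $\Phi\circ\Phi$ cancel. Hence $\Phi\circ\Phi$ is computed by a circuit of polynomial size whose gates are min, max, integer constants, and addition of integer constants.

Introduce a variable for each input $\alpha_{i\to j}$ and for each gate, and a reference variable $z_*$. Read a constant gate $k$ as $z_*+k$. Require each gate variable to be at least the result of its operation, and each input to be at least the corresponding output. All these conditions have the form (8), with a max gate contributing two inequalities.

The solutions are invariant under translation. Those with $z_*=0$ project onto the integer vectors with $\alpha\ge\Phi(\Phi(\alpha))$. By Lemma 1, the integer vector $\underline a$ is the least of these. So $\underline a_{i\to j}\le\theta$ if and only if the system remains solvable after adding $z_*\ge\alpha_{i\to j}-\theta$. Binary search now finds $\underline a$, and $\overline a=\Phi(\underline a)$. ∎

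*Proof of part 2:* Take a system (8) in $z_1,\dots,z_n$ with all $|k|\le U$, where $U\ge1$. Put $\theta=nU$ and $K=\theta+1$.

If the system is solvable, it has a solution in $[0,\theta]^n$. Indeed, any gap larger than $U$ between consecutive values can be shrunk to $U$, and this preserves every true inequality $z_v\ge z_u+k$. Add a variable $z_0$ and the inequalities $z_0\ge z_v$ for $1\le v\le n$, which do not affect solvability.

Build a graph as follows.

- For each variable $v$, including $v=0$, take a triangle $T_v=\{v^0,v^1,v^2\}$ with edge weights $4K$.
- For each inequality (8), take a new node $h$. Join it to $v^0$ with weight $K$, and to each node of $\{u^1,u^2,u'^1,u'^2\}$ with weight $K-k$.
- Attach a leaf $f$ to a node $o$ of $T_0$ with weight $\theta$.

All edges outside the triangles have weights in $(0,2K)$. The prices $2K$ on the triangles and $0$ elsewhere show that the unique LP optimum is $\frac12$ on the triangles and 0 elsewhere. The leaf always sends the message 0, so the edge $of$ is undecided if and only if $\underline a_{o\to f}\le\theta$. We show that this happens exactly when the system is solvable.

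Let $z\in[0,K]^{n+1}$ satisfy $z_0\ge\theta$ and the *capped* inequalities

$$z_v\ge\min\big(K,\ \min(z_u,z_{u'})+k\big). \tag{9}$$

For $i\in T_v$, for any neighbor $j$ of $i$, and for any neighbor $h$ of $i$ outside the triangles (including $f$), set

$$\alpha_{i\to j}=z_v,\qquad \gamma_{i\to j}=4K-z_v,\qquad \alpha_{h\to i}=0,\qquad \gamma_{h\to i}=w_{hi}-z_v .$$

Under $\gamma$, every offer to a node of $T_v$ equals $z_v$, and every offer to a node outside the triangles is negative. So $\Phi(\gamma)\le\alpha$. We also have $\Phi(\alpha)\ge\gamma$:

- on arcs leaving a triangle node, by the offer of a triangle neighbor;
- on $h\to u^1$, by the equal offer from $u^2$, and likewise for $u^2$, $u'^1$ and $u'^2$;
- on $h\to v^0$, by (9);
- on $f\to o$, because $z_0\ge\theta$.

Lemma 1(b) yields

$$\underline a_{i\to j}\le z_v\qquad(i\in T_v). \tag{10}$$

If the system is solvable, take a solution in $[0,\theta]^n$ and put $z_0=\theta$. Then (10) gives $\underline a_{o\to f}\le\theta$.

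For the converse, apply (10) with $z\equiv K$. Upper offers along triangle edges are then at least $3K$, so they exceed all other upper offers to a triangle node. For any ordering $i,j,m$ of a triangle, it follows that $\overline a_{i\to j}=4K-\underline a_{m\to i}$, that is, $\ell_{ji}=\underline a_{m\to i}$. Hence

$$\underline a_{j\to j'}\ge\underline a_{m\to i}\qquad\text{for every neighbor } j'\ne i \text{ of } j. \tag{11}$$

Taking $j'=m$ and rotating the ordering shows that $\underline a$ is constant on each of the two cyclic orientations of $T_v$. Let $z_v$ be the smaller of the two constants, which is an integer. By (11), $\underline a$ is at least $z_v$ on every arc that leaves $T_v$.

Consider the node $h$ of an inequality (8). Its lower offer to $v^0$ enters both messages that $v^0$ sends inside $T_v$, and these belong to opposite orientations. Therefore

$$z_v\ge K-\overline a_{h\to v^0}\ge K-\big(K-k-\min(z_u,z_{u'})\big)_+ ,$$

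which is (9).

Now suppose $\underline a_{o\to f}\le\theta$. Then $z_0\le\theta<K$. The capped inequalities $z_0\ge\min(K,z_v)$ force $z_v<K$ for all $v$. So (9) reduces to (8), and the system is solvable. ∎

## Appendix

*Proof of Lemma 1:* The map $\Phi$ is continuous and order-reversing, and its values are nonnegative. On nonnegative vectors they are at most $w_{\max}$. Applying $\Phi^s$ to $a^0\le a^t$ gives $a^s\le a^{s+t}$ for even $s$, and $a^s\ge a^{s+t}$ for odd $s$. This proves the assertions about the limits, and (a) follows.

For (b), start from $a^0\le\Phi(\gamma)\le\alpha$. If $a^t\le\alpha$, then $a^{t+1}\ge\Phi(\alpha)\ge\gamma$, and so $a^{t+2}\le\Phi(\gamma)\le\alpha$. ∎

*Proof of Lemma 2:* By (1), $w_{ij}=y_i+y_j$ on $F$. A node $i\in V(F)$ with $y_i>0$ is saturated, so it meets at least $r_i+1$ edges of $F$. Consequently the vector with value $y_i$ on each arc $i\to j$ is a fixed point of $\Psi$. Lemma 1(b) gives $\underline g_{i\to j}\le y_i\le\overline g_{i\to j}$, and Lemma 1(a) shows that the splitting is inert.

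Work in one component of $F$, and put $d^s_{i\to j}=|g^s_{i\to j}-y_i|$. Then $d^{s+2}\le d^s$. The offer to $i$ along $ik$ is $y_i+d^s_{k\to i}$ for even $s$, and $y_i-d^s_{k\to i}$ for odd $s$.

Fix $\theta\ge0$, and let $S_s$ be the set of arcs with $d^s>\theta$. The counting rules give the following.

- For even $s$, the arc $i\to j$ is in $S_{s+1}$ if and only if at least $r_i$ arcs $k\to i$ with $k\ne j$ are in $S_s$.
- For odd $s$, it is in $S_{s+1}$ if and only if $y_i>\theta$ and fewer than $r_i$ such arcs are outside $S_s$.

The second rule also holds for $s=-1$ if $S_{-1}$ is the set of all arcs.

Fix a node $i$ and a parity of $s$. The incoming arcs counted by the corresponding rule form a monotone sequence of sets. The outgoing arcs of $i$ in $S_{s+1}$ do not change while the size of this set stays below $r_i$, stays equal to $r_i$, or stays above $r_i$. They therefore change at most twice.

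Summing over nodes and parities, at most $4\nu$ indices $s\ge0$ have $S_{s+2}\ne S_s$. Once $S_{s+2}=S_s$, the rules preserve this equality at all later indices. So it holds for all $s\ge4\nu$. Since $\theta$ was arbitrary, $g^{s+2}=g^s$ for all $s\ge4\nu$.

On an odd cycle with $b\equiv1$, let $k,i,j$ be consecutive nodes. Then $d^0_{i\to j}=y_i$. Also, $d^{s+1}_{i\to j}$ equals $d^s_{k\to i}$ for even $s$, and $\min(y_i,d^s_{k\to i})$ for odd $s$. Thus $d^s_{i\to j}$ is the minimum of $y$ over every second node of a backward walk of length $s$. The cycle is odd, so this minimum eventually equals $d_C$. Substituting in (2) gives (4). ∎

*Proof of Lemma 3:* Let $m$ be the $b$th largest entry of a list, and insert a further entry $z$. The new $b$th largest entry is at least $m$, and the new $(b+1)$st is at most $m$. More precisely:

- If $z\le m$, the new $b$th largest entry equals $m$, and the new $(b+1)$st is at least $z$.
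- If $z\ge m$, the new $(b+1)$st largest entry equals $m$, and the new $b$th is at most $z$.

Apply this with $(m,z)=(\underline a_{i\to j},\ell_{ij})$ and with $(m,z)=(\overline a_{i\to j},u_{ij})$. In view of (5), this proves (a).

If $ij$ is decided 0, then $\delta_{ij},\delta_{ji}<0$ by Lemma 1(a). So $\underline a_{i\to j}=p_i$ and $\underline a_{j\to i}=p_j$. Moreover $u_{ij}<\underline a_{i\to j}\le\overline a_{i\to j}$, and the first case above gives $u_{ij}\le q_i$. This is (b).

If $ij$ is decided 1, then $\delta_{ij},\delta_{ji}>0$. So $\overline a_{i\to j}=q_i$ and $\overline a_{j\to i}=q_j$. Moreover $\ell_{ij}>\overline a_{i\to j}\ge\underline a_{i\to j}$, and the second case gives $\ell_{ij}\ge p_i$. This is (c).

For (d), at most $b_i$ upper offers exceed $q_i$, and by (c) those along edges decided 1 do. If there are $b_i$ such edges, then (c) also gives $p_i>q_i$. It remains to show that $p_i>q_i$ forces every edge at $i$ to be decided.

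In that case $p_i>0$, so there is a set $J$ of $b_i$ neighbors with $\ell_{ij}\ge p_i$. These are exactly the neighbors with $u_{ij}>q_i$. For $j\in J$ we get $\overline a_{i\to j}\le q_i<\ell_{ij}$, so $ij$ is decided 1. For $j\notin J$ we get $u_{ij}\le q_i<p_i\le\underline a_{i\to j}$, so $ij$ is decided 0. ∎

*Proof of Lemma 4:* Put $D'=(D-\sigma)_+$, and recall that $\lambda_i\le\mu_i$. By (3), for $t\ge t_0$,

$$\begin{aligned} w_{ik}-a^t_{k\to i}&\le\lambda_i+D'\le\mu_i+D' && (t\text{ even},\ ik\in E^0),\\ w_{ik}-a^t_{k\to i}&\ge\mu_i-D'\ge\lambda_i-D' && (t\text{ odd},\ ik\in E^1).\end{aligned}\tag{12}$$

*Step 1: Arcs of $N$.* Let $t_1$ be the even member of $\{t_0,t_0+1\}$. We claim that on the arcs of $N$,

$$a^{t_1+s}\ge g^s-D'\quad(s\text{ even}),\qquad a^{t_1+s}\le g^s+D'\quad(s\text{ odd}). \tag{13}$$

This holds for $s=0$ because $g^0=0$. Assume it for $s$. Fix $ij\in N$, and consider the offers to $i$ at time $t_1+s$ from neighbors other than $j$.

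If $s$ is even, let $\theta=g^{s+1}_{i\to j}+D'$. Lemma 3(a) for the residual problem gives $g^{s+1}_{i\to j}\ge\overline g_{i\to j}\ge\mu_i$. So by (12), no offer along $E^0$ exceeds $\theta$. By (13), fewer than $r_i$ offers along $N$ do. There are only $n_i$ offers along $E^1$, so $a^{t_1+s+1}_{i\to j}\le\theta$.

If $s$ is odd, let $\theta=g^{s+1}_{i\to j}-D'$, which we may assume is positive. Here $g^{s+1}_{i\to j}\le\underline g_{i\to j}\le\lambda_i$. So by (12), all $n_i$ offers along $E^1$ reach $\theta$. By (13), at least $r_i$ offers along $N$ do. Hence $a^{t_1+s+1}_{i\to j}\ge\theta$, which proves (13).

*Step 2: The other arcs.* Let $s\ge\tau$ and $t=t_1+s$.

Suppose $s$ is even and $ij\in E^1$. By (2) and (13), at most $r_i$ offers to $i$ along $N$ exceed $\mu_i+D'+\eta$. By (12), none along $E^0$ does. There are $n_i-1$ edges of $E^1$ at $i$ other than $ij$. Hence $a^{t+1}_{i\to j}\le\mu_i+D'+\eta$.

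Suppose $s$ is odd and $ij\in E^0$. Let $\theta=\lambda_i-D'-\eta$, which we may assume is positive. At least $r_i$ offers to $i$ along $N$ reach $\theta$. For $i\in V(N)$ this follows from (2) and (13), and otherwise $r_i=0$ by (3). By (12), all $n_i$ offers along $E^1$ reach $\theta$ too. Hence $a^{t+1}_{i\to j}\ge\theta$.

Thus $D^t\le D'+\eta$ for all $t\ge t_1+\tau+1$. If $N=\emptyset$, Step 2 needs only (12) at the single time $t$, with $D=D^t$ and $\eta=0$. This gives the last assertion. ∎

*Proof of Lemma 5:* If the lemma fails, we move the worst violators slightly toward their residual values and contradict Lemma 1(b).

Among the arcs $i\to j$ with $i\in V(N)$, let $A$ be the set with $\delta_{ij}\le0$, and $B$ the set with $\delta_{ji}\ge0$. Let $\Delta$ be the largest value taken by $\underline a-\underline g$ on $A$ or by $\overline g-\overline a$ on $B$. Suppose that $\Delta>0$. Choose $\epsilon\in(0,\Delta]$ no larger than any nonzero $|\delta_{ij}|$, and put $h=\Delta-\epsilon$. Define

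$$\alpha=\begin{cases}\min(\underline a,\ \underline g+h)&\text{on }A,\\ \underline a&\text{elsewhere},\end{cases}\qquad\quad \gamma=\begin{cases}\max(\overline a,\ \overline g-h)&\text{on }B,\\ \overline a&\text{elsewhere}.\end{cases}$$

Monotonicity gives $\Phi(\gamma)\le\underline a$ and $\Phi(\alpha)\ge\overline a$. We show that also $\Phi(\gamma)\le\underline g+h$ on $A$, and $\Phi(\alpha)\ge\overline g-h$ on $B$.

*Arcs of $A$.* Let $i\to j\in A$, so that $ij\in N\cup E^0$. Put $\theta=\underline g_{i\to j}+h\ge0$. By the choice of $\Delta$ and Lemma 3(a),

$$\theta\ge\underline a_{i\to j}-\epsilon=p_i-\epsilon .$$

Consider a neighbor $k\ne j$ with $w_{ik}-\gamma_{k\to i}>\theta$. Since $\gamma\ge\overline a$, we have $\ell_{ik}>p_i-\epsilon$. If $\delta_{ik}$ were negative, then (5) and Lemma 3(a) would give $\ell_{ik}=p_i+\delta_{ik}\le p_i-\epsilon$. So $\delta_{ik}\ge0$, and in particular $ik\notin E^0$.

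If $ik\in N$, then $k\to i\in B$, and therefore

$$w_{ik}-\overline g_{k\to i}\ge w_{ik}-\gamma_{k\to i}-h>\underline g_{i\to j}.$$

Fewer than $r_i$ neighbors $k\ne j$ along $N$ satisfy this. For $ij\in N$ the reason is that $\underline g=\Psi(\overline g)$, and for $ij\in E^0$ it is (2). Including the $n_i$ edges of $E^1$, fewer than $b_i$ offers exceed $\theta$. Hence $\Phi(\gamma)_{i\to j}\le\theta$.

*Arcs of $B$.* Let $i\to j\in B$, so that $ij\in N\cup E^1$. Put $\theta=\overline g_{i\to j}-h$, which we may assume is positive. As before,

$$\theta\le\overline a_{i\to j}+\epsilon=q_i+\epsilon .$$

Let $J$ be the set of neighbors $k\ne j$ such that either $ik\in E^1$, or $ik\in N$ and $w_{ik}-\underline g_{k\to i}\ge\overline g_{i\to j}$. If $ij\in N$, then $|J|\ge n_i+r_i$, because $\overline g=\Psi(\underline g)$. If $ij\in E^1$, then $|J|\ge(n_i-1)+(r_i+1)$ by (2). In both cases $|J|\ge b_i$.

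Take $k\in J$. If $\delta_{ki}>0$, then (5) and Lemma 3(a) give

$$w_{ik}-\alpha_{k\to i}\ge u_{ik}=q_i+\delta_{ki}\ge\theta .$$

If $\delta_{ki}\le0$, then $ik\in N$ and $k\to i\in A$, so

$$w_{ik}-\alpha_{k\to i}\ge w_{ik}-\underline g_{k\to i}-h\ge\theta .$$

Hence $\Phi(\alpha)_{i\to j}\ge\theta$.

We have shown that $\Phi(\gamma)\le\alpha$ and $\Phi(\alpha)\ge\gamma$. Lemma 1(b) gives $\underline a\le\alpha$ and $\overline a\ge\gamma$. This means $\Delta\le h<\Delta$, a contradiction. ∎
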